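# How Small Can a Consistent Interpolating Ensemble Be?

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang and Scott showed that an ensemble of data-independent histograms can interpolate noisy labels and still be consistent. Their ensemble has infinitely many members, with no bound on the number of cells. We determine exactly how small such an ensemble can be. Consider $n$ samples with a bounded density on a compact manifold. An ensemble of $B$ weighted histograms with $k$ cells each can be consistent, and interpolate with probability tending to one, if and only if $k/n\to\infty$ and $n(\rho n/k)^{B-1}\to0$ for every $\rho<e$. For fixed $B$, the threshold is $k=n^{B/(B-1)}$. With equal weights, $(1+o(1))\log n/\log\log n$ members are necessary and sufficient. For hyperplane arrangements on the $d$-sphere, the thresholds are $n^{3/(2d)}$ hyperplanes per member and $n^{2/d}$ in total.

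## 1 Introduction

Wyner et al. [1] proposed that ensembles generalize by fitting noisy labels in tiny neighborhoods while averaging everywhere else. Wang and Scott [2] gave a rigorous instance: a weighted ensemble of random hyperplane arrangements on the sphere that interpolates and is consistent whenever the data have a density.

Their ensemble is infinite in two ways. It integrates over infinitely many partitions, and these use arbitrarily many hyperplanes. We ask how far both can be reduced.

A single data-independent histogram needs many more than $n^2$ cells to separate $n$ random points, by the birthday problem. We show that an ensemble can interpolate far below this level while remaining consistent, and we find the exact trade-off between members and cells. The lower bounds allow arbitrary Borel cells, arbitrary nonnegative weights, and arbitrary dependence between members.

### 1.1 Problem statement

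Let $M$ be a compact connected Riemannian manifold of dimension $d\ge1$, with normalized volume measure $\mu$. Let $(X,Y)$ take values in $M\times\{\pm1\}$, and let $D^n=\{(X_i,Y_i)\}_{i=1}^n$ consist of i.i.d. copies of it. Write $\mu_X$ for the law of $X$ and $m(x)=\mathbb E[Y\mid X=x]$. The distribution is *regular* if $\mu_X$ has a bounded density with respect to $\mu$. Nothing is assumed about $m$.

For a partition $\mathcal P$, let $\mathcal P[x]$ be the cell containing $x$. The histogram score is
$$\widehat h(x\|D^n,\mathcal P)=\sum_{i=1}^nY_i\,\mathbb I\{X_i\in\mathcal P[x]\}.$$
A *weighted random partition* [2] consists of partitions $(\mathcal P_\theta)_{\theta\in\Theta}$, a probability measure $\mathfrak P$ on $\Theta$, and weights $\alpha(\theta)\ge0$.

**Definition 1.1.** An *ensemble* is a weighted random partition with $0<\mathbb E_{\mathfrak P}\alpha<\infty$ whose partitions, called *members*, have countably many Borel cells. Let $\nu=\alpha\mathfrak P/\mathbb E_{\mathfrak P}\alpha$. The kernel and score of the ensemble are
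$$K(x,z)=\nu\{\theta:z\in\mathcal P_\theta[x]\},\qquad \widehat u_n(x)=\sum_{i=1}^nY_iK(x,X_i)=\int\widehat h(x\|D^n,\mathcal P_\theta)\,\nu(d\theta).$$
It predicts $\operatorname{sgn}\widehat u_n(x)$, where $\operatorname{sgn}0=+1$. It has *size* $(B,k)$ if it has at most $B$ members, each with at most $k$ cells. The value $B=\infty$ places no restriction on $\Theta$.

Thus $0\le K\le1$ and $K(x,x)=1$. If members have at most $k$ cells, then each member places two of any $k+1$ points in one cell. In that case, finite total weight follows from finiteness of the unnormalized kernel off the diagonal.

An *ensemble sequence* specifies one ensemble for each $n$. It may be random, independently of the data and the test point. Cell membership is assumed jointly measurable in all variables.

**Definition 1.2.** An ensemble sequence is *interpolating-consistent* if, for every regular distribution,

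1. $\Pr\{\operatorname{sgn}\widehat u_n(X_i)=Y_i\text{ for all }i\le n\}\to1$, and
2. $\Pr\{\operatorname{sgn}\widehat u_n(X)\ne Y\}$ tends to the Bayes error.

In [2], interpolation is almost sure and holds for all densities. Finite ensembles can achieve neither. Two oppositely labeled points share all their cells with positive probability, and Proposition 3.3 shows that some restriction on the density is unavoidable.

**Main problem.** For which sizes $(B_n,k_n)$ does an interpolating-consistent sequence exist?

### 1.2 Outline of approach and contributions

We prove three characterizations, each valid for arbitrary sequences of sizes.

- Theorem 3.1 solves the main problem.
- Theorem 3.2 determines how many members are needed when the weights introduced in [2] are not allowed.
- Theorem 5.1 solves the problem for hyperplane arrangements on the sphere, the base classifiers of [2].

The constructions combine one coarse member with several fine ones. Most of the work lies in showing that nothing does better.

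The lower bounds share one argument. First, consistency forces the score at a typical point to exceed the smallest weight. A mislabeled training point is therefore lost once its own contribution to the other $B-1$ members is canceled. Second, we give many mislabeled points disjoint portions of their cells, so that cancellations occur independently. Third, we bound the probability of one cancellation from below, uniformly over weights and overlaps of cells. This last step produces the constant $e$.

### 1.3 Related work

**Kernel regression.** The result of [2] builds on the Hilbert kernel estimate of Devroye, Györfi and Krzyżak [3]. Later work gives its convergence rate [4], treats other exponents [5], and constructs minimax interpolators [6, 7]. These results concern singular kernels and do not bound ensemble size.

**Random forests.** The closest work is by Arnould, Boyer and Scornet [8]. They show that a centered regression tree interpolates with probability tending to one exactly when it has $\omega(n^2)$ leaves. The same order is necessary for centered forests and their kernel versions to interpolate real responses. They also prove consistency of interpolating median forests, whose partitions depend on the data. In classification only signs must match, and we show that the $n^2$ barrier disappears from three members on. We know of no earlier size lower bound covering all data-independent ensembles.

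**Spiked estimators.** Adding narrow spikes to a consistent rule is an established idea. It appears in [1], in the inflated histograms of Mücke and Steinwart [9], and in the spiky-smooth kernels of Haas et al. [10]. Our constructions follow it.

**Hashing and occupancy.** Using several hash functions to dilute collisions is borrowed from sketching and feature hashing [11, 12]. The exponent $B/(B-1)$ also occurs in the multiple birthday problem [13], and $\log n/\log\log n$ is the classical maximum load of $n$ balls in $n$ bins [14]. Our lower bounds adapt the sprinkling method from random graph theory.

## 2 Background on Histograms and Poisson Processes

We write $a_n\gg b_n$ if $a_n/b_n\to\infty$, and often omit the subscript $n$. Constants $c,C>0$ do not depend on $n$ and may change between occurrences.

For each integer $J\ge1$, fix a Borel partition $\mathcal Q(J)$ of $M$ into at most $J$ cells, each of diameter at most $CJ^{-1/d}$ and measure at most $C/J$. Voronoi cells of a maximal separated set will do. Put $\mathcal F_n=\mathcal Q(n^3)$. Under a regular distribution, the event
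$$\mathcal S_n=\{X,X_1,\dots,X_n\text{ lie in distinct cells of }\mathcal F_n\}$$
has probability $1-O(1/n)$.

For any probability measure $\pi$ and any partition $\mathcal P$ with at most $k$ cells,
$$\int\frac{\pi(dx)}{\pi(\mathcal P[x])}\le k.\tag{1}$$
We also use the elementary bounds
$$\Pr\{\mathrm{Bin}(N,p)\ge j\}\le(eNp/j)^j,\qquad\Pr\{\mathrm{Poi}(y)\ge j\}\ge e^{-y}y^j/j!.\tag{2}$$

For a Poisson process $\Pi$, let $\Pi(A)$ be its number of points in $A$. We call $\mathbb E\Pi(A)$ the *intensity* of $A$. An event is *increasing* if adding points preserves it.

**Lemma 2.1** (Harris–FKG inequality [15, Theorem 20.4]). *Increasing events $E_1,\dots,E_j$ of a Poisson process satisfy $\Pr(\bigcap_iE_i)\ge\prod_i\Pr(E_i)$.*

The next lemma is a variant of the usual consistency theorem for histograms [16, Theorem 6.1]. It is proved in Appendix A.1.

**Lemma 2.2.** *Let $\mathcal Q_n$ be data-independent, possibly random partitions with at most $J_n=o(n)$ cells, such that $\operatorname{diam}\mathcal Q_n[X]\to0$ in probability. Let $\xi_n$ be a function of $X$, the data and the ensemble, with $J_n\xi_n/n\to0$ in probability. Then the error probability of $\operatorname{sgn}(\widehat h(X\|D^n,\mathcal Q_n)+\xi_n)$ tends to the Bayes error.*

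## 3 The Size of Consistent Interpolating Ensembles

**Theorem 3.1.** *Let $B_n\in\mathbb N\cup\{\infty\}$ and $k_n\in\mathbb N$. An interpolating-consistent sequence of size $(B_n,k_n)$ exists if and only if*
$$k_n\gg n\qquad\text{and}\qquad n\Big(\frac{\rho n}{k_n}\Big)^{B_n-1}\to0\quad\text{for every }\rho\in(0,e).\tag{3}$$

Here $t^\infty=0$ for $0\le t<1$. Condition (3) specializes as follows.

| Number of members | Necessary and sufficient condition |
|---|---|
| $B=1$ | impossible |
| fixed $B\ge2$ | $k\gg n^{B/(B-1)}$ |
| $B\to\infty$ and $B=o(\log n)$ | $\liminf k/n^{B/(B-1)}\ge e$ |
| $B\ge c\log n$, including $B=\infty$ | $k\gg n$ |

In particular, logarithmically many members do as well as infinitely many.

Two weighted members suffice if they may have enough cells. Without weights, no bounded number suffices.

**Theorem 3.2.** *Let $B_n\in\mathbb N$, and place no bound on the number of cells. An interpolating-consistent sequence with at most $B_n$ equally weighted members exists if and only if $B_n\gg n^{1/B_n}$.*

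For $B_n\sim c\log n/\log\log n$, this condition holds exactly when $c>1$.

Finally, covering all densities requires infinite total weight, as in [2]. The following is proved in Appendix A.2.

**Proposition 3.3.** *For every ensemble sequence, of any size, there is a distribution for which $X$ has a density and the probability of failing to interpolate has limit inferior at least $1/16$.*

## 4 Proof of Theorems 3.1 and 3.2

Section 4.1 gives the constructions, and Section 4.2 shows that $k\gg n$ is necessary. Sections 4.3 and 4.4 develop two tools, which Section 4.5 combines to prove the remaining lower bounds.

### 4.1 The constructions

In constructions we use unnormalized weights, which does not affect predictions. It suffices to define the ensembles for large $n$.

*Proof of sufficiency in Theorem 3.1.* If $B_n=\infty$, replace it by $\lceil\log n\rceil+1$; this preserves (3). Put $r=B-1$ and $\eta=\sqrt{n/k}$. Then $r\ge1$ for large $n$, and $\eta\to0$.

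Give each cell of $\mathcal F_n$ a list of $r$ colors, all independent and uniform in $\{1,\dots,k\}$. For $b\le r$, member $b$ groups these cells by their $b$-th color and has weight $1$. The last member is $\mathcal Q(J)$, with weight $\eta r/n$, where $J=\lfloor\min(\eta^{-1/2},n^{1/2})\rfloor$.

For consistency, divide the score by $\eta r/n$. The first $r$ members then contribute a perturbation $\xi_n$ with
$$\mathbb E\big[|\xi_n|\,\mathbb I_{\mathcal S_n}\big]\le\frac n{\eta r}\cdot\frac{rn}k=\eta n.$$
Since $J\to\infty$ and $J\eta\to0$, Lemma 2.2 applies.

Interpolation is immediate if $Y$ is almost surely constant. Otherwise there is $p<1$ such that, with probability tending to one, each class has at most $pn$ points. Condition on data for which this and $\mathcal S_n$ hold.

Let $Z_i$ count the pairs $(j,b)$ such that $Y_j\ne Y_i$ and $X_j$ has the same $b$-th color as $X_i$. Then $Z_i$ is binomial, with at most $rpn$ trials and success probability $1/k$. The score at $X_i$, multiplied by $Y_i$, is at least $r-Z_i-\eta r$. By (2), for large $n$ the probability of misclassifying $X_i$ is at most
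$$\Pr\{Z_i\ge(1-\eta)r\}\le\Big(\frac{ep\eta^2}{1-\eta}\Big)^{(1-\eta)r}=\Big((1+o(1))\frac{epn}k\Big)^r,$$
where we used $\eta^\eta\to1$. Take a union bound over $i$ and apply (3) with some $\rho\in(ep,e)$. ∎

*Proof of sufficiency in Theorem 3.2.* Let $g=Bn^{-1/B}\to\infty$ and $\lambda=\min(\sqrt g,\sqrt n)$. Take $B-1$ copies of $\mathcal F_n$ and one copy of $\mathcal Q(\lceil n/\lambda\rceil)$.

On $\mathcal S_n$, only the coarse member contributes at $X$, so Lemma 2.2 gives consistency. On the same event, $X_i$ can be misclassified only if its coarse cell contains at least $B$ other points. By (2), this happens for some $i$ with probability at most $n(C\lambda/B)^B=(C\lambda/g)^B\to0$. ∎

### 4.2 More cells than points

**Lemma 4.1.** *An interpolating-consistent sequence of size $(\infty,k_n)$ has $k_n\gg n$.*

*Proof.* Suppose that $k\le Ln$ along a subsequence. For a Borel set $A$, put $\tau_A(x)=n\int_AK(x,z)\,\mu(dz)$. Let $X\sim\mu$. Jensen's inequality and (1) give
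$$\mathbb E\frac1{\tau_M(X)}\le\frac1n\,\mathbb E\int\frac{\nu(d\theta)}{\mu(\mathcal P_\theta[X])}\le L.$$
Hence $\tau_M(X)\ge1/(2L)$ with probability at least $1/2$. Split $M$ into a fixed number $J\ge800L$ of sets of equal measure. Along a further subsequence, one fixed set $A$ among them satisfies
$$\Pr\{\tau_M(X)\ge1/(2L)\mid X\in A\}\ge1/2.$$

First let $X\sim\mu$, with $Y=+1$ exactly on $A$. Given the ensemble, $\widehat u_n(x)$ has mean $2\tau_A(x)-\tau_M(x)$ and variance at most $\tau_M(x)$. If $\tau_M(x)\ge1/(2L)$ and $\tau_A(x)<1/(8L)$, the mean is at most $-\tau_M(x)/2$. Cantelli's inequality then gives $\Pr\{\widehat u_n(x)<0\}\ge1/(8L+1)$. Consistency therefore forces
$$\Pr\{\tau_A(X)\ge1/(8L)\mid X\in A\}\ge1/2-o(1).\tag{4}$$

Now let $X$ be uniform on $A$, and let $\Pr\{Y=+1\}=3/4$ independently of $X$. By (4), $t:=J\tau_A(X_1)\ge100$ with probability at least $1/2-o(1)$. Given such an ensemble and such an $X_1$, the sum $\sum_{i\ge2}Y_iK(X_1,X_i)$ has mean at least $t/4$ and variance at most $t$. By Chebyshev's inequality, it exceeds $1$ with probability at least $1/2$.

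If also $Y_1=-1$, then $X_1$ is misclassified. Thus interpolation fails with probability at least $1/16-o(1)$, a contradiction. ∎

### 4.3 A criterion for failure

For a finite ensemble, discard members of weight zero and let $a$ be the smallest $\nu$-weight of a member. For an infinite ensemble, put $a=0$. In both cases, $K(x,z)>0$ implies $K(x,z)\ge a$.

**Proposition 4.2.** *Fix $\gamma\in(0,1)$, and let $\Pi$ be a Poisson process with intensity measure $\gamma n\mu$. Suppose that along a subsequence there are numbers $v_n,w_n,q_n>0$, and sets $G\subseteq M$ and $R(x)\subseteq M$ depending measurably on the ensemble, with the following properties.*

1. *We have $z\in R(x)$ if and only if $x\in R(z)$, and $\mu(R(x))\le v_n$.*
2. *For every $x\in G$ and every Borel $R'\subseteq R(x)$ with $\mu(R(x)\setminus R')\le w_n$,*
$$\Pr\nolimits_\Pi\Big\{\sum_{z\in\Pi\cap R'}K(x,z)\ge1-a\Big\}\ge q_n.$$
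3. *Both $\mathbb E\mu(G)$ and $q_n\min(n,w_n/v_n^2)$ are bounded away from zero, and $w_n/v_n^2\to\infty$.*

*Then the sequence is not interpolating-consistent.*

*Proof.* Assume consistency. We find a regular distribution under which interpolation fails.

Put $\delta=\min\{(1-\gamma)/4,1/9\}$. Draw $X,X_1,\dots,X_n$ from $\mu$. Independently give each index $i\le n$ the type *minus*, *plus* or *free*, with probabilities $\delta$, $2\delta$ and $1-3\delta$. Minus and plus points have labels $-1$ and $+1$. We will label the free points in two different ways. Define
$$S(x)=\sum_{j\text{ plus}}K(x,X_j)-\sum_{j\text{ minus}}K(x,X_j),$$
and let $S_{-i}$ be the same sum without index $i$.

*Step 1: consistency gives a margin.* Label the free points by fair coins, so that $m\equiv\delta$. Consistency for $m\equiv-\delta$, together with sign symmetry, gives
$$\varepsilon_n:=\Pr\{\widehat u_n(X)\le0\}\to0.$$
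Let $N$ count the indices $j$ with $K(X,X_j)>0$. Each label is negative with probability at least $1/3$, and $\widehat u_n(X)\le0$ if all these $N$ labels are negative. Hence
$$\mathbb E\,3^{-N}\le\varepsilon_n.\tag{5}$$
The probability that none of these $N$ indices is free is $\mathbb E(3\delta)^N\le\varepsilon_n$.

Suppose one of them is free, and condition on everything except the coins. With probability at least $1/4$, the first such point has label $-1$ and the other free points contribute at most zero. In that case $\widehat u_n(X)\le S(X)-a$. It follows that $\Pr\{S(X)\le a\}\le5\varepsilon_n$.

The event that index $n$ is free has probability at least $2/3$ and is independent of $(S_{-n}(X),a)$. On this event $S_{-n}=S$. By exchangeability, for every $i$,
$$\Pr\{S_{-i}(X_i)\le a\}=\Pr\{S_{-n}(X)\le a\}\le8\varepsilon_n.\tag{6}$$

*Step 2: many minus points have disjoint regions.* Choose $c_0>0$ with $\mathbb E\mu(G)\ge c_0$, and put $T=\lfloor(c_0/4)\min(n,w/v^2)\rfloor$. For $i\le T$, define
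$$R_i=R(X_i)\setminus\bigcup\{R(X_j):j\le T,\ j\ne i,\ j\text{ minus}\}.$$
For $i\ne j$, property 1 gives
$$\mathbb E\mu(R(X_i)\cap R(X_j))=\mathbb E\int\mu(R(z))^2\,\mu(dz)\le v^2.$$
By Markov's inequality, $\Pr\{\mu(R(X_i)\setminus R_i)>w\}\le Tv^2/w\le c_0/4$.

Call $i\le T$ *exposed* if it is minus and
$$X_i\in G,\qquad S_{-i}(X_i)>a,\qquad\mu(R(X_i)\setminus R_i)\le w.$$
These three conditions do not involve the type of $i$. By (6), for large $n$ each $i\le T$ is exposed with probability at least $2c_1$, where $c_1=\delta c_0/4$. So with probability at least $c_1$, there are at least $c_1T$ exposed indices. Their sets $R_i$ are pairwise disjoint.

*Step 3: the free points outvote one of them.* Condition on the ensemble, the types, and the locations of the points that are not free. This determines the exposed indices and their sets $R_i$.

Extend the free points to an infinite i.i.d. sequence, and let $\Pi$ consist of its first $N'$ terms, where $N'\sim\mathrm{Poi}(\gamma n)$ is independent. Then $\Pi$ is a Poisson process independent of the conditioning. Since $1-3\delta>\gamma$, it consists only of free sample points with unconditional probability $1-o(1)$.

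The restrictions of $\Pi$ to disjoint sets are independent. By property 2, with probability at least
$$c_1(1-e^{-c_1Tq})-o(1),$$
some exposed $i$ satisfies $\sum_{j\text{ free}}K(X_i,X_j)\ge1-a$. By property 3, this probability is bounded away from zero.

Now label every free point $+1$. This gives a fixed regular distribution, with $m\equiv1-2\delta$. The index just found has $Y_i=-1$, but
$$\widehat u_n(X_i)>-1+a+(1-a)=0.\qquad∎$$

### 4.4 The probability of being outvoted

The simplest way to cancel a point's contribution to $r$ members is to put an opposing point in each of its $r$ cells. If each cell has small intensity $\lambda$, Lemma 2.1 shows that this has probability at least about $\lambda^r$. The next lemma gains a factor of nearly $e^r$, whatever the weights and overlaps.

**Lemma 4.3.** *For each $\varepsilon\in(0,1)$ there are $c,\lambda_0>0$ with the following property. Let $\Pi$ be a Poisson process with atomless intensity measure. Let $0<\lambda\le\lambda_0$ and $r\ge0$. For $1\le b\le r$, let $\alpha_b\ge0$ and $t_b>0$, and let $A_b$ be a set of intensity at least $\lambda\min(t_b,8)$. Then*
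$$\Pr\Big\{\sum_{b=1}^r\alpha_b\Pi(A_b)\ge\sum_{b=1}^r\alpha_b\Big\}\ge c\prod_{b=1}^r\big(\lambda e^{2-1/t_b-4\varepsilon}\big).$$

*Proof.* For a set $I$ of indices, let $E_I$ be the increasing event $\sum_{b\in I}\alpha_b\Pi(A_b)\ge\sum_{b\in I}\alpha_b$. By Lemma 2.1, we may split the indices into blocks $I$ and multiply lower bounds for $\Pr(E_I)$.

By Stirling's formula, we can fix $s\ge2$ with $s^{s-1}/s!\ge e^{(1-\varepsilon)s}$. We claim the following for all $y$ that are sufficiently small in terms of $\varepsilon$. If $|I|=s$ and every $A_b$ with $b\in I$ has intensity at least $y$, then
$$\Pr(E_I)\ge(e^{1-3\varepsilon}y)^s.\tag{7}$$
To prove this, shrink the sets to have intensity exactly $y$.

Suppose first that two of them intersect in a set of intensity at least $\varepsilon y/(2s)$. Then $E_I$ holds whenever $\Pi$ meets this intersection and each of the other $s-2$ sets. By Lemma 2.1 and (2), this has probability at least $\frac\varepsilon{2s}(ye^{-y})^{s-1}$. For small $y$, that exceeds $(ey)^s$.

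Otherwise, deleting all overlaps leaves disjoint sets of intensity at least $(1-\varepsilon/2)y$. Shrink them to intensity $y'=e^{-\varepsilon}y$, and let $(N_b)_{b\in I}$ be their point counts. These counts sum to $s$ with probability $e^{-sy'}(sy')^s/s!$.

On that event, the average of $\sum_b\alpha_bN_b$ over the $s$ cyclic shifts of the counts equals $\sum_b\alpha_b$. So at least one shift reaches this value. The counts are exchangeable, and hence
$$\Pr(E_I)\ge\frac1s\,e^{-sy'}\frac{(sy')^s}{s!}\ge(e^{1-3\varepsilon}y)^s$$
when $y\le\varepsilon$. This proves (7).

Cover $[1/4,8]$ by $Q=Q(\varepsilon)$ intervals $[t,e^\varepsilon t]$ with $t\in[1/4,8]$. Assign each index with $t_b\in[1/4,8]$ to one interval containing $t_b$. Within each interval, form as many blocks of size $s$ as possible. Fewer than $sQ$ assigned indices remain.

Apply (7) to each block with $y=\lambda t$. Each index in a block contributes a factor of at least
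$$\lambda t_be^{1-4\varepsilon}\ge\lambda e^{2-1/t_b-4\varepsilon},$$
because $\log t_b\ge1-1/t_b$.

Treat all other indices as singletons. For small $\lambda$,
$$\Pr(E_{\{b\}})\ge\Pr\{\Pi(A_b)\ge1\}\ge e^{-\varepsilon}\lambda\min(t_b,8).$$
If $t_b\notin[1/4,8]$, then $\min(t_b,8)\ge e^{2-1/t_b}$. Indeed, $8>e^2$, while $\log t+1/t$ decreases on $(0,1]$ and exceeds $2$ at $t=1/4$. Each remaining assigned index falls short of the required factor by at most a factor $e$. The lemma follows with $c=e^{-sQ}$. ∎

### 4.5 Completing the proofs

Since $\mu$ is atomless, every cell of measure greater than $2y$ can be cut into equal pieces of measure in $[y,2y]$. We call the resulting partition the *$y$-refinement*. The cuts can be made measurably, at quantiles of a fixed Borel function whose law under $\mu$ is atomless.

*Proof of necessity in Theorem 3.1.* Lemma 4.1 gives $k\gg n$. Suppose that for some $\rho<e$, the quantity $n(\rho n/k)^{B-1}$ is bounded away from zero along a subsequence. Then $B=O(\log n)$ along it. Fix $\varepsilon\in(0,1)$ with $e^{1-7\varepsilon}>\rho$.

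By splitting members into copies, we may assume that there are exactly $B$ members, with normalized weights $\alpha_1\ge\dots\ge\alpha_B=a>0$. Put $r=B-1$ and $t_b(x)=k\mu(\mathcal P_b[x])$. By (1) and Markov's inequality, the set
$$G=\Big\{x:\sum_{b\le r}\frac1{t_b(x)}\le(1+\varepsilon)r\Big\}$$
has measure at least $\varepsilon/(1+\varepsilon)$.

Let $\widetilde{\mathcal P}_b$ be the $(8/k)$-refinement of $\mathcal P_b$. We apply Proposition 4.2 with
$$R(x)=\bigcup_{b\le r}\widetilde{\mathcal P}_b[x],\qquad v=\frac{16B}k,\qquad w=\frac\varepsilon{4Bk},\qquad\gamma=e^{-\varepsilon}.$$
Property 1 is immediate.

For $x\in G$ and $b\le r$, we have
$$\mu(\widetilde{\mathcal P}_b[x])\ge\frac{\min(t_b(x),8)}k\ge\frac1{2Bk}.$$
So for $R'$ as in property 2, the set $A_b=R'\cap\widetilde{\mathcal P}_b[x]$ retains at least a fraction $1-\varepsilon/2\ge e^{-\varepsilon}$ of this measure. Moreover,
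$$\sum_{z\in\Pi\cap R'}K(x,z)\ge\sum_{b\le r}\alpha_b\Pi(A_b),\qquad\sum_{b\le r}\alpha_b=1-a.$$
Lemma 4.3, with $\lambda=e^{-2\varepsilon}n/k\to0$, now gives property 2 with $q=c(e^{1-7\varepsilon}n/k)^r$.

Finally, for large $n$ we have $w/v^2=\varepsilon k/(1024B^3)\ge n/B^3\to\infty$. Therefore
$$q\min(n,w/v^2)\ge\frac c{(r+1)^3}\Big(\frac{e^{1-7\varepsilon}}\rho\Big)^r\cdot n\Big(\frac{\rho n}k\Big)^r,$$
which is bounded away from zero. So property 3 holds, and the sequence is not interpolating-consistent. ∎

*Proof of necessity in Theorem 3.2.* Suppose that the sequence is consistent and that $B\le Ln^{1/B}$ along a subsequence. Then $B=O(\log n)$ along it.

Let $U(x)=\{z:K(x,z)>0\}$. Inequality (5) used only consistency. Together with Jensen's inequality, it gives $\mathbb E\,3^{-n\mu(U(X))}\to0$. Hence $G=\{x:\mu(U(x))\ge8L/n\}$ satisfies $\mathbb E\mu(G)\to1$.

Let $R(x)$ be the union of the cells of $x$ in the $(8L/n)$-refinements of all members. For $x\in G$ we have $\mu(R(x))\ge8L/n$, since either some cell of $x$ was cut or $R(x)=U(x)$.

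Take $v=16LB/n$, $w=4L/n$ and $\gamma=1/2$. Each set $R'$ in property 2 then has intensity at least $2L$. Equal weights give $K(x,\cdot)\ge1/B$ on $R(x)$, so $B$ points in $R'$ suffice. By (2), property 2 holds with
$$q=e^{-2L}(2L/B)^B\ge e^{-2L}2^B/n.$$
Also $w/v^2=n/(64LB^2)\to\infty$, and $q\min(n,w/v^2)\ge c2^B/B^2$ is bounded away from zero. Proposition 4.2 applies. ∎

## 5 Application to the $d$-Sphere

Let $M=\mathbb S^d$. A matrix $W\in\mathbb R^{(d+1)\times h}$ with nonzero columns defines an *arrangement of $h$ hyperplanes*. This is the partition into level sets of $x\mapsto\operatorname{sgn}(W^\top x)$.

The arrangement is *Gaussian* if the entries of $W$ are i.i.d. standard normal, as in [2]. Two points at angle $\pi\phi$ then share a cell with probability $(1-\phi)^h$ [2, Section 5].

**Theorem 5.1.** *Let $B_n\in\mathbb N\cup\{\infty\}$ and $h_n\in\mathbb N$. An interpolating-consistent sequence with at most $B_n$ members, each an arrangement of at most $h_n$ hyperplanes, exists if and only if*
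$$B_n\ge2\ \text{ for large }n,\qquad h_n\gg n^{3/(2d)},\qquad B_nh_n\gg n^{2/d}.$$
*When these conditions hold, independent Gaussian arrangements suffice.*

A Gaussian arrangement has order $h^d$ cells. Averaging therefore lowers the threshold for these base classifiers from $n^2$ cells to $n^{3/2}$, and no further. Order $n^{1/(2d)}$ members achieve the full reduction. The lower bounds apply in particular to every truncation, reweighting or Monte Carlo approximation of the ensemble in [2].

*Proof.* **Necessity.** The first condition follows from Theorem 3.1 with $k_n=2^{h_n}$.

For the other two, choose $C_d$ so that the $\varepsilon$-neighborhood of any great subsphere has measure at most $C_d\varepsilon$. We apply Proposition 4.2 with $R(x)$ the open ball of radius $\varepsilon$ about $x$. Take $v=\mu(R(x))\asymp\varepsilon^d$, $w=v/2$ and $\gamma=1/2$.

Suppose that $h\le Ln^{3/(2d)}$ along a subsequence, and take $\varepsilon=n^{-3/(2d)}/(4C_dL)$. The $\nu$-weight of the members having a hyperplane that meets $R(x)$ averages at most $1/4$ over $x$. So it is at most $1/2$ on a set $G$ of measure at least $1/2$. For $x\in G$ we have $K(x,\cdot)\ge1/2$ on $R(x)$, and two points in $R'$ suffice. By (2), we may take $q\asymp(nv)^2\asymp1/n$.

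Suppose instead that $Bh\le Ln^{2/d}$ along a subsequence, and take $\varepsilon=n^{-2/d}/(2C_dL)$. For $x$ in a set $G$ of measure at least $1/2$, no hyperplane of any member meets $R(x)$. Then $K(x,\cdot)=1$ on $R(x)$, and one point suffices. We may take $q\asymp nv\asymp1/n$.

In both cases $w/v^2\gg n$, so Proposition 4.2 applies.

**Sufficiency.** Put $r=\min(B-1,\lceil n^{1/(2d)}\rceil)$, so that $rh\gg n^{2/d}$. Take $r$ independent Gaussian arrangements of $h$ hyperplanes, each with weight $1$. Add a coarse Gaussian arrangement of $\lfloor\frac12\log_2n\rfloor$ hyperplanes, with weight $1/(2n)$.

Under a regular distribution, $\phi=\angle(x,X_j)/\pi$ has density at most $C\phi^{d-1}$, uniformly in $x$. So the probability that some fine member contributes at the test point is at most
$$Cn\int_0^\infty\min(1,re^{-h\phi})\,\phi^{d-1}d\phi\le Cn\Big(\frac{\log(2r)}h\Big)^d=o(n^{-1/2}\log^dn).\tag{8}$$

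The coarse member has at most $\sqrt n$ cells, and their largest diameter tends to zero in probability. To see the latter, note that an infinite Gaussian sequence almost surely has dense directions. Its hyperplanes then strictly separate every pair of distinct points. By compactness, finitely many of them separate all pairs at distance at least any given $\varepsilon>0$. Lemma 2.2 now gives consistency.

For interpolation, consider $X_1$. For $j\ge2$, let $f_j$ be the fraction of fine members in which $X_j$ shares its cell. The score at $X_1$, multiplied by $Y_1$, is at least $r(1-\sum_jf_j)-1/2$. Since $r\sum_jf_j$ is an integer, misclassification requires $\sum_jf_j\ge1$.

Given the points, $rf_j\sim\mathrm{Bin}(r,\kappa_j)$, where
$$\kappa_j=(1-\phi_j)^h\le e^{-h\phi_j},\qquad\phi_j=\angle(X_1,X_j)/\pi.$$
In particular, $\Pr\{f_j=1\}\le\mathbb Ee^{-rh\phi_j}\le C(rh)^{-d}$.

Suppose that all $f_j<1$ and $\sum_jf_j\ge1$. Then $\sum_{l\ne j}f_l^{1/4}\ge(1-f_j)^{1/4}$ for every $j$. Consequently,
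$$\sum_{j:f_j<1}\ \sum_{l\ne j}f_j(1-f_j)^{-1/4}f_l^{1/4}\ge1.\tag{9}$$
For $Z\sim\mathrm{Bin}(r,p)$, we have $\mathbb E[r/Z;\,Z\ge1]\le2r\,\mathbb E[1/(Z+1)]\le2/p$. Apply this to $Z=r(1-f_j)$, and use Hölder's inequality with exponents $2,4,4$. Given the points, the $(j,l)$ term in (9) has expectation at most
$$\kappa_j^{1/2}\Big(\frac2{1-\kappa_j}\Big)^{1/4}\kappa_l^{1/4}.$$
The angles $\phi_j$ and $\phi_l$ are independent given $X_1$. Substituting $t=h\phi$ bounds the unconditional expectation by
$$Ch^{-2d}\int_0^\infty\frac{e^{-t/2}\,t^{d-1}}{(1-e^{-t})^{1/4}}\,dt\int_0^\infty e^{-t/4}t^{d-1}\,dt\le Ch^{-2d}.$$
Markov's inequality for (9), followed by a union bound over training points, shows that interpolation fails with probability at most
$$C\big(n^2(rh)^{-d}+n^3h^{-2d}\big)\to0.\qquad∎$$

The hashed cells of Section 4.1 are highly disconnected. For fixed $B$ and $d\ge2$, ordinary histograms of one linear feature attain the same threshold.

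**Proposition 5.2.** *Let $d\ge2$, fix $B\ge2$, and let $k\gg n^{B/(B-1)}$. Draw $\omega_1,\dots,\omega_{B-1}$ independently and uniformly from $\mathbb S^d$. Let member $b$ have weight $1$ and bin $\omega_b^\top x$ into $k$ equal subintervals of $[-1,1]$. Add $\mathcal Q(\lfloor\sqrt n\rfloor)$ with weight $1/(2n)$. This sequence is interpolating-consistent.*

*Proof.* Put $r=B-1$. For $d\ge2$, a coordinate of a uniform point on $\mathbb S^d$ has a bounded density. So every bin has $\mu_X$-measure at most $C/k$. All fine cells of the test point are therefore empty with probability $1-O(n/k)$, and Lemma 2.2 gives consistency.

The same density bound shows that points at Euclidean distance $t$ share a bin in a given member with probability at most $C/(kt)$. Hence the probability that some pair of training points shares bins in two members is at most
$$Cn^2\int_0^2\min\{1,(kt)^{-2}\}\,t^{d-1}dt\le Cn^2k^{-2}\log k\to0.$$
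If no pair does, a misclassified training point must share bins with at least $r$ distinct other points. This happens for some point with probability at most $n(Crn/k)^r\to0$. ∎

## 6 Discussion

The infinite total weight in [2] is necessary to cover all densities. For bounded densities, two members already suffice. Further members lower the required number of cells at exactly the rate in (3), until the gain ends at order $\log n$ members. For hyperplane ensembles, interpolation at the smallest size has little statistical cost: by (8), it changes the error of the coarse member by $o(n^{-1/2}\log^dn)$.

Our lower bounds concern the model of [2], with data-independent partitions, nonnegative weights and summed histogram scores. They do not cover signed weights, majority votes of the members' predictions, or data-dependent trees. We also leave open whether connected cells can attain the constant $e$ when $B\to\infty$ and $B=o(\log n)$.

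## Appendix

### A.1 Proof of Lemma 2.2

Put $\pi_n=\mu_X(\mathcal Q_n[X])$, and let $\overline m_n(X)$ be the $\mu_X$-average of $m$ over $\mathcal Q_n[X]$. Abbreviate $\widehat h=\widehat h(X\|D^n,\mathcal Q_n)$.

Given $X$ and $\mathcal Q_n$, the score $\widehat h$ has mean $n\pi_n\overline m_n(X)$ and variance at most $n\pi_n$. By (1),
$$\mathbb E\Big(\frac{\widehat h}{n\pi_n}-\overline m_n(X)\Big)^2\le\frac{J_n}n\to0.$$
Also $\mathbb E[1/(J_n\pi_n)]\le1$, so $\xi_n/(n\pi_n)\to0$ in probability.

If $m$ is continuous, the diameter condition gives $\overline m_n(X)\to m(X)$ in $L^1$. The same holds for every $m$, because continuous functions are dense in $L^1(\mu_X)$ and averaging over cells is a contraction.

Thus $(\widehat h+\xi_n)/(n\pi_n)\to m(X)$ in probability. The excess error equals
$$\mathbb E\big[|m(X)|\,\mathbb I\{\operatorname{sgn}(\widehat h+\xi_n)\ne\operatorname{sgn}m(X)\}\big],$$
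which therefore tends to zero. ∎

### A.2 Proof of Proposition 3.3

Write $K_n$ for the kernel of the $n$-th ensemble. By Lebesgue's density theorem, almost every point is a density point of its own cell in any countable Borel partition.

Let $Z,Z'$ be independent and uniform on the ball of radius $\varepsilon$ about $z$. Fubini's theorem and dominated convergence give, for each $n$,
$$\int\mathbb E[1-K_n(Z,Z')]\,\mu(dz)\to0\qquad(\varepsilon\to0).$$
Sum this over the finitely many $n<(j+1)^3$. For each $j$, we obtain a ball $A_j$ such that independent uniform points $Z,Z'\in A_j$ satisfy $\mathbb E[1-K_n(Z,Z')]\le1/j$ for all these $n$.

Draw $X$ uniformly from $A_j$ with probability $1/(j(j+1))$, and let $Y$ be an independent fair sign. This mixture has a density.

Given $n$, choose $j$ with $j^3\le n<(j+1)^3$. With probability tending to one, at least three sample points come from component $j$, and the first three, $Z_1,Z_2,Z_3$, satisfy
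$$K_n(Z_1,Z_2)>1/2,\qquad K_n(Z_1,Z_3)>1/2.$$
Condition on the ensemble and all locations. With probability $1/8$, these three points have labels $-1,+1,+1$. Independently, the remaining points contribute a nonnegative amount at $Z_1$ with probability at least $1/2$. When both events occur, $Z_1$ is misclassified. ∎
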